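# Gaussian mean shift can have cluster boundaries of full box dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mean shift clusters points according to the mode that they converge to. Carreira-Perpiñán (2007) observed ever thinner stripes between the convergence domains of a Gaussian mixture, and suggested that they might be fractal, though of little overall effect. We study this for the standard algorithm, with equal weights and one isotropic Gaussian kernel. In every dimension $D\ge2$ we show: (1) there is a finite data set whose cluster boundaries have box dimension $D$, the largest possible value; (2) for that data set, the points whose cluster can be changed by a displacement of size $\epsilon$ have volume at least $c/\log\cdots\log(1/\epsilon)$, with $D-1$ logarithms, and the number of iterations has an equally heavy tail; (3) for an open set of data sets, the box dimension is at least $D-\frac12$ at a width where a mode merges with a saddle; (4) for an open set of data sets and widths, the stripes alternate indefinitely. The data set in (1) and (2) is specially constructed and has a degenerate stationary point. No chaos is involved: the algorithm sorts points by the time at which they leave a stationary point.

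**Keywords:** mean-shift algorithm, EM algorithm, convergence domains, box dimension, uncertainty exponent

## 1 Convergence domains and the mean shift algorithm

A clustering method is useful only if a point's cluster can be determined from an approximate knowledge of the point. With smooth cluster boundaries, an error of size $\epsilon$ leaves a volume of order $\epsilon$ in doubt. With a fractal boundary this typically becomes $\epsilon^\alpha$, where $\alpha<1$ is the *uncertainty exponent* [12]. We ask how slowly this volume can decay for Gaussian mean shift.

Given data $\mu_1,\dots,\mu_M\in\mathbb R^D$ and a width $\sigma$, let

$$p(x)=\frac1M\sum_{i=1}^M(2\pi\sigma^2)^{-D/2}e^{-|x-\mu_i|^2/2\sigma^2},\qquad f(x)=\sum_{i=1}^Mp(i|x)\mu_i=x+\sigma^2\nabla\log p(x).\tag{1}$$

The algorithm is $x_{t+1}=f(x_t)$. The *convergence domain* of a mode is the set of starting points that converge to it. A mode is *nondegenerate* if its Hessian is negative definite, and its domain is then open. We write $\mathcal H$ for the convex hull of the data and $\log^{[j]}$ for the logarithm iterated $j$ times. If the $\epsilon$-neighbourhood of a bounded set has volume at least $\epsilon^{\alpha+o(1)}$, its lower box dimension is at least $D-\alpha$.

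Carreira-Perpiñán [4] showed that (1) is an EM algorithm and that it converges sublinearly where modes merge. In a planar mixture with unequal widths he found stripes that alternate down to machine precision, and he raised the possibility of fractal behaviour (see also [5]). Earlier, Arslan et al. [2] had found domains made of infinitely many intervals in an EM algorithm for Student's $t$ distribution.

There are good reasons to expect simple domains for (1). The density increases at every step, every orbit converges [21], and there are finitely many stationary points (see [18], which extends a result of Wang). Trajectories of the corresponding gradient flow cannot oscillate [7, 8]. The fractal boundaries known for gradient descent occur at large step sizes [16, 20]. Uncertainty exponents at or near zero are associated with chaos, as in riddled basins [1] or nonhyperbolic scattering [15]. Dissipative systems that come to rest have instead been found to have exponent one asymptotically [6].

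Our main result is that the exponent of Gaussian mean shift can nevertheless be zero, by a margin that grows with the dimension.

**Theorem 1.** *Let $D\ge2$ and $L\ge2$. There are a finite data set in $\mathbb R^D$, a width $\sigma$, $L$ nondegenerate modes of (1) and a constant $c>0$ with the following properties.*

*(a) For all small $\epsilon$, the points of $\mathcal H$ that lie within distance $\epsilon$ of every one of the $L$ convergence domains have volume at least*
$$\frac{c}{\log^{[D-1]}(1/\epsilon)}.$$
*The boundary of each of these domains has box dimension $D$ in $\mathcal H$.*

*(b) For all large $n$, the points of $\mathcal H$ whose first $n$ iterates are all at distance more than $1$ from their limit have volume at least $c/\log^{[D-1]}n$.*

One data set serves for all $\epsilon$ and $n$. The assumption $D\ge2$ is necessary, since in one dimension $f$ is monotone and the domains are intervals. The data of theorem 1 are tuned to produce a degenerate stationary point. Weaker effects survive every small perturbation of the data.

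**Theorem 2.** *Let $D\ge2$ and $L\ge2$.*

*(a) For some $M$ there is a nonempty open set of data sets and widths for which a piece of smooth hypersurface lies in the boundary of $L$ convergence domains. A segment that crosses it transversally meets all $L$ domains in every neighbourhood of the crossing.*

*(b) For some $M$ there is a nonempty open set of data sets, each of which has a width at which a mode merges with a saddle and the following holds. The points of $\mathcal H$ within $\epsilon$ of each of $L$ fixed domains have volume at least $c\sqrt\epsilon$ for small $\epsilon$. The boundaries of these domains have lower box dimension at least $D-\frac12$.*

The paper is organised as follows. Section 2 uses the EM lower bound of [4] to find data sets with prescribed dynamics. Section 3 builds a group of modes that sorts orbits by arrival time. Section 4 builds a stationary point from which escape takes a time that is a tower of exponentials. Section 5 shows that long escape times vary rapidly with the starting point, which proves theorem 1. Section 6 proves theorem 2.

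## 2 Gradient ascent as Gaussian mean shift

Call $x\mapsto x+\nabla F(x)$ the *ascent map* of $F$. For $F=\sigma^2\log p$, the EM step from a point $\zeta$ maximises the lower bound [4]

$$\varrho_\zeta(x)=F(\zeta)+\nabla F(\zeta)^T(x-\zeta)-\tfrac12|x-\zeta|^2\le F(x).$$

We reverse this: starting from $F$, we add up the Gaussians $e^{\varrho_\zeta/\sigma^2}$. The underlying approximation of convex functions by log-sum-exp functions is well known (e.g. [3]). We also need equal weights and exact derivatives at one point. Let $Q=[-30,30]^D$ and $Q'=[-25,25]^D$.

**Lemma 3.** *Let $F$ be smooth on $Q$ with $\nabla^2F\succ-I$, and let $\ell\ge1$. There are data sets and widths whose mean-shift map is arbitrarily close to the ascent map of $F$ in $C^\ell(Q')$, and has the same Taylor polynomial of degree $\ell-1$ at the origin.*

*Proof.* By Taylor's formula, $\varrho_\zeta(x)=F(x)-(x-\zeta)^TR(x,\zeta)(x-\zeta)$, where $R$ is smooth and uniformly positive definite. Thus

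$$\int_Qe^{\varrho_\zeta(x)/\sigma^2}d\zeta=\sigma^De^{F(x)/\sigma^2}I_\sigma(x),\qquad I_\sigma(x)=\sigma^{-D}\int_Qe^{-(x-\zeta)^TR(x-\zeta)/\sigma^2}d\zeta.\tag{2}$$

For $x\in Q'$, insert a smooth cutoff in $\zeta-x$, supported in the unit ball and equal to 1 near 0. This changes $I_\sigma$ and its derivatives by exponentially small amounts. The substitution $\zeta=x+\sigma\xi$ then shows that $I_\sigma$ is bounded away from zero and bounded in $C^{\ell+1}(Q')$, uniformly as $\sigma\to0$. Hence the gradient of $\sigma^2$ times the logarithm of the first integral tends to $\nabla F$ in $C^\ell(Q')$.

Completing the square gives

$$\varrho_\zeta(x)=F(\zeta)+\tfrac12|\nabla F(\zeta)|^2-\tfrac12|x-\zeta-\nabla F(\zeta)|^2.$$

So that integral is, up to a constant factor, a mixture of Gaussians of width $\sigma$ centred at $\zeta+\nabla F(\zeta)$, where $\zeta$ has a positive continuous density on $Q$. Inverting the successive conditional distribution functions gives a continuous map from $[0,1]^D$ to $Q$ that carries the uniform distribution to this density. Apply it to a fine regular grid, and take the corresponding centres as data. The resulting equal-weight mixtures are Riemann sums, so they converge to the continuous mixture in $C^{\ell+1}(Q')$.

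To match the derivatives, apply this construction to $F+g$, where $g$ ranges over a small closed ball $\mathcal G$ of polynomials of degree at most $\ell$ without constant term. Use the same $\sigma$ and grid for all $g$. The resulting function $F_g=\sigma^2\log p_g$ depends continuously on $g$, and the approximation is uniform in $g$. Send $g$ to the Taylor polynomial of degree $\ell$ of $F+g-F_g$ at the origin, omitting the constant term. For a close enough approximation this maps $\mathcal G$ into itself, so it has a fixed point by Brouwer's theorem. At a fixed point, $F_g$ and $F$ have the same derivatives of orders $1,\dots,\ell$ at the origin. ∎

It therefore suffices to design a smooth function whose behaviour persists under small perturbations that vanish to high order at the origin.

## 3 Sorting of the iterates by arrival time

Two points on one flow line have the same limit. For an iteration with finite steps, two points on one invariant curve need not, as is familiar from the splitting of separatrices under discretisation [11]. We make deliberate use of this. Write

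$$x=(X,Y)\in\mathbb R\times\mathbb R^{D-1},\qquad z=(20,0),\qquad H(x)=-\tfrac12(X-20)^2-|Y|^2.$$

**Lemma 4.** *Let $0<h<\frac14$, and let $F$ be smooth on $Q$ and equal to $hH$ plus a constant near $z$. Let $K$ be a compact set whose orbits under the ascent map stay in the interior of $Q'$, satisfy $X<20$, and converge to $z$.*

*We can change $F$ in an arbitrarily small neighbourhood of $z$, altering its Hessian by at most $10h$, and find $N$ and $X_1,\dots,X_L\in(19,20)$, such that the following holds. Every ascent map $f$ sufficiently close to the new one in $C^1(Q')$ has $L$ nondegenerate modes near $z$, and for every $x\in K$:*

*(i) for $t\ge N$, the point $f^t(x)$ is within distance $1$ of $z$ and has $X>\max_jX_j$;*

*(ii) if some iterate of $x$ has $X=X_j$, then $x$ converges to the $j$th mode.*

*Proof.* Use the coordinates $(x-z)/\lambda$, still called $(X,Y)$, and divide $F$ by $\lambda^2$. This preserves Hessians. For small $\lambda$, the ascent map is $(X,Y)\mapsto((1-h)X,(1-2h)Y)$ on any given bounded set.

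Choose $-1<\alpha_1<\dots<\alpha_L<\alpha<-1+h$ and the following smooth functions:

- $\chi_1$ is supported in $(-1,\alpha)$, with $\chi_1(\alpha_j)=j$.
- $\chi_2$ takes values in $[0,1]$, is supported in $(\alpha,2)$, and equals 1 on $[-1+h,1]$.
- $\psi$ takes values in $[0,1]$, has compact support, and equals 1 for $|Y|\le1$.
- For a small $\delta>0$, $\Psi$ satisfies $\Psi(0)=0$, $0\le\Psi'\le L$ and $0\le\Psi''\le4/\delta$, and $\Psi'=j$ near $j\delta$ for $j=1,\dots,L$.

Add to $F$ the function

$$\delta\,\psi(Y)\big(\chi_1(X)Y_1+2h\chi_2(X)\Psi(Y_1)\big).$$

Its gradient is $O(\delta)$ and its Hessian has norm at most $8h+O(\delta)$. For small $\delta$, the new map sends $\{|X|\le1,|Y|\le1\}$ into the interior of $\mathcal B=\{\alpha\le X\le1,|Y|\le1\}$.

The new map sends $(\alpha_j,0)$ to $((1-h)\alpha_j,j\delta e_1)$, which converges to the nondegenerate mode $(0,j\delta e_1)$. So for some $\eta\in(0,1)$, independent of $\lambda$, the disc $\{X=\alpha_j,|Y|\le\eta\}$ lies in the domain of that mode.

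Along the original orbits of $K$ we have $|Y|/|X|\to0$, uniformly by compactness. Thus for small $\lambda$, the first iterate with $X>-1$ has $X<0$ and $|Y|\le\eta/2$. The modification does not affect the orbit up to this iterate, and all later iterates lie in $\mathcal B$. No other iterate can therefore have $X=\alpha_j$. This proves (i) and (ii) with $X_j=20+\lambda\alpha_j$.

The argument uses only a bounded number of iterates of a compact set, a region mapped into its interior, and compact subsets of the domains of nondegenerate modes. Hence it persists under small $C^1$ perturbations. ∎

The intermediate value theorem, applied to the first coordinate of $f^t$, gives the following consequence.

**Sorting property.** *Let $E$ be a connected set, none of whose orbits has $X>19$ before visiting $K$. If one orbit from $E$ has $X<19$ at time $t$, and another has visited $K$ by time $t-N$, then $E$ meets all $L$ domains.*

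## 4 Speed of escape from a degenerate stationary point

For a homogeneous potential, the direction $x/|x|$ follows a gradient flow on the sphere, on a logarithmic time scale. This classical observation is the starting point of work on Thom's gradient conjecture [14]. We arrange for each further coordinate to run on the logarithm of the preceding time scale.

### The data set

Let $d=D-1$. Write $x=r\theta$ with $|\theta|=1$, and $y=Y/r\in\mathbb R^d$. The *cap* is the set of directions with $X>0$ and $|y|\le\frac12$. Fix an odd integer $q\ge8d$, large in terms of $d$.

If $d=1$, let $P_0=y^{q+1}/(q+1)$ and $m=q-1$. If $d\ge2$, put

$$\rho=y_1,\qquad a_j=2j-1,\qquad u_j=y_j/\rho^{a_j},\qquad\Pi_j=u_2\cdots u_{j-1}\qquad(2\le j\le d),$$

with $\Pi_2=1$, and let

$$P_0=-\frac{\rho^{m+2}}{m+2}+\sum_{j=2}^d\rho^{m+2a_j}\Big(S_j-\frac{a_ju_j^2}2\Big),\qquad S_j=-\frac{\Pi_ju_j^3}3\quad(j<d),\qquad S_d=\frac{\Pi_du_d^{q+1}}{q+1}.$$

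Here $m$ is even and large enough to make $P_0$ a polynomial in $y$. In both cases $P_0$ is an even polynomial.

Let $P=P_0-A|y|^{m+4}$, with $A$ so large that $P<-1$ when $|y|=\frac12$. A polynomial has finitely many critical values on the sphere. Choose $\kappa\in(0,\frac14)$ so that $P$ has no nonzero critical value in $[-4\kappa,4\kappa]$. Define

$$\varphi(\theta)=P(y)-2\kappa,\qquad G(x)=r^k\varphi(\theta),$$

where $k$ is even and large in terms of $\varphi$. Then $G$ is a homogeneous polynomial. Let

$$K=\{1\le r\le2,\ \theta\text{ in the cap},\ \varphi\ge\kappa\}.$$

We next lead the orbits of $K$ to $z$. Let $\chi$ be smooth and nondecreasing, equal to 0 up to 2 and to 1 from 3 on. Choose constants $\Phi>\max(0,\max\varphi)$ and $A'$ such that $A'+H>\Phi r^k$ for $r\le4$. Set

$$F_0=\begin{cases}r^k\big((1-\chi(r))\varphi+\chi(r)\Phi\big),&r\le3,\\ (1-\chi(r-1))\Phi r^k+\chi(r-1)(A'+H),&r\ge3.\end{cases}$$

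Consider the gradient flow of $F_0$ from $K$. Until $r=3$, $\varphi$ does not decrease and $r$ increases, so the direction stays in the cap. For $3\le r\le4$, the gradient is a nonzero nonnegative combination of $x$ and $\nabla H$. In the cone $|Y|\le X$, both of these vectors increase $r$ and neither increases $|Y|/X$. The trajectory therefore crosses $r=4$ for good, and then tends to $z$ with $X<20$.

By compactness, the orbits of $K$ under the ascent map of $hF_0$ also tend to $z$ with $X<20$ when $h$ is small. Apply lemma 4 to $hF_0$, and then lemma 3 with $\ell=2k$. We obtain a mean-shift map $f(x)=x+v(x)$ that has the sorting property and satisfies

$$\|D^j(v-h\nabla G)\|\le h^2r^{2k-j}\qquad(r\le2,\ j=0,1,2).\tag{3}$$

This is the map of theorem 1. It takes values in $\mathcal H$ and is close to the identity on the unit ball, so $\mathcal H$ contains the ball $r\le\frac12$.

### The three phases of an orbit

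Below, $C_0$ and $C_1$ depend only on $\varphi$. The constants in the one-step estimates may depend on $k$ but not on $h$, and $h$ is chosen small in terms of them. Put $\gamma=hr^{k-2}$ and let $\nabla\varphi$ denote the spherical gradient. From (3),

$$\log r_{t+1}=\log r_t+\gamma_t\big(k\varphi(\theta_t)+O(\gamma_t)\big),\qquad\theta_{t+1}=\theta_t+\gamma_t\big(\nabla\varphi(\theta_t)+O(\gamma_t)\big),\tag{4}$$

$$\|Df-I-\gamma k^2\varphi\,\theta\theta^T\|\le C_0k\gamma.\tag{5}$$

In particular, one step increases $\varphi$ by at least $\gamma_t|\nabla\varphi|^2-O(\gamma_t^2)$.

Let $T(x)$ be the first time at which $r_t\ge1$. We start in the open set

$$\Omega=\{0<r<r_*,\ \theta\text{ in the cap},\ |P|<\kappa\},$$

with $r_*$ small. The regular levels $P=-\kappa,\kappa,3\kappa$ can only be crossed upwards. Until time $T$, an orbit therefore stays in the cap and passes through the following phases in order.

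- *Incoming* ($\varphi\le-\kappa$): $r$ decreases. This phase may last forever.
- *Transit* ($|\varphi|<\kappa$): the sum of the $\gamma_t$ is bounded, because $\nabla\varphi$ is bounded away from zero. So $r$ changes by a bounded factor.
- *Outgoing* ($\varphi\ge\kappa$): $r$ increases until the orbit enters $K$ at time $T$.

Put $s_t=\sum_{i<t}\gamma_i$ and $\beta=\kappa k^2/4$, where $k$ is large enough that $\beta\ge1$. In the incoming phase (4) gives $\gamma_{t+1}\le\gamma_te^{-\beta\gamma_t}$. Hence

$$\gamma_t\le\gamma_0e^{-\beta s_t},\qquad\gamma_t\le\frac1{t+1},\qquad s_t\le1+\log t.\tag{6}$$

If this phase lasts forever then $s_t\to\infty$, since otherwise (4) would keep $r_t$, and thus $\gamma_t$, away from zero.

By the same recursion, the sum of $\gamma_i^2$ over the incoming times $i\ge t$ is $O(\gamma_t)$. This gives an **escape criterion**: for a suitable $C$, if $P>C\gamma_t$ at an incoming time, then $T<\infty$. Indeed, otherwise $P$ would stay in a compact subset of $(0,\kappa]$, where $\nabla\varphi$ is bounded away from zero, and $\varphi$ would grow without bound.

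### The tail of the escape time

**Lemma 5.** *There is a compact set $B\subset\Omega$ such that $\operatorname{vol}\{x\in B:n<T(x)<\infty\}\ge c/\log^{[d]}n$ for all large $n$.*

*Proof.* Choose small constants $b\le\frac12$, $\bar\rho$ and $\bar r$, in that order. Define $B$ by

$$r\in[\bar r,2\bar r],\qquad\rho\in[\bar\rho/2,\bar\rho],\qquad u_j\in[\tfrac12,1]\quad(2\le j<d),\qquad|u_d|\le b.$$

When $d=1$, put $u_d=y$ and omit the two middle conditions. Interpolate $y_t$ linearly as a function of $s$. By (4), in the incoming phase

$$\frac{dy}{ds}=\nabla P-(y^T\nabla P)\,y+O(\gamma),\tag{7}$$

where $\nabla P$ is the Euclidean gradient in $y$. We call the last term the forcing.

*Step 1: the time scales.* We claim that, as long as $|u_d|\le b$, the orbit is incoming and there are increasing times $\tau,\omega$, starting at 0, with these properties:

- (A) $du_d=u_d^q\,d\omega+e(\tau)\,d\tau$, where the integral of $|e|$ from $\tau$ onwards is at most $\frac b4e^{-\tau}$.
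- (B) $\omega\le C\log^{[d]}t$ for large $t$, and $\tau,\omega\to\infty$ if $|u_d|\le b$ forever.
- (C) If $|u_d|$ reaches $b$, it crosses that value with positive speed, and $T<\infty$.

For $d=1$, equation (7) reads $dy/ds=y^q(1+O(y^2))+O(\gamma)$. Take $\tau=s$ and absorb the factor $1+O(y^2)$ into $d\omega$. The claim follows from (6) and the escape criterion.

For $d\ge2$, put $d\tau=\rho^mds$, $d\omega=\Pi_d\,d\tau$ and $U=1+|u_d|^{q+1}$. Follow the incoming orbit for as long as

$$0<\rho\le2\bar\rho e^{-\tau},\qquad\rho^{1/(8d)}\le u_j\le2\quad(j<d),\qquad\gamma\le\rho^{m+2d+2},\qquad|u_d|\le\rho^{-1/2}.\tag{8}$$

Differentiating $P_0$ gives

$$\frac{\partial P_0}{\partial y_1}=-\rho^{m+1}\big(1+O(\rho^4U)\big),\qquad\frac{\partial P_0}{\partial y_j}=\rho^{m+a_j}\Big(\frac{\partial S_j}{\partial u_j}-a_ju_j+O(\rho^4U)\Big).$$

The other terms of (7) are the forcing and a scalar of size $O(\rho^{m+2}U)$ times $y$. On differentiating $u_j=y_j/\rho^{a_j}$, the terms $a_ju_j$ cancel, and we obtain

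$$\begin{aligned}
d\log\rho/d\tau&=-1+O(\rho^2U),\\
du_j/d\tau&=-\Pi_ju_j^2+O(\rho^2U)\qquad(j<d),\\
du_d/d\tau&=\Pi_du_d^q+O\big(\rho^2U(1+|u_d|)\big).
\end{aligned}\tag{9}$$

Here $\Pi_d\ge\rho^{1/8}$. When $|u_d|\ge b$, the last error is $O(\rho|u_d|^q)$, so

$$d|u_d|/d\tau\ge\tfrac12\Pi_d|u_d|^q\ge\rho^{1/4}|u_d|^q.\tag{10}$$

It follows that $\int\rho^{7/4}U\,d\tau=O(\bar\rho^{1/4})$. For the part with $|u_d|\le b$ this is immediate from (8). By (10) and $\rho\le|u_d|^{-2}$, the remaining part is at most

$$C\int\rho^{3/2}|u_d|\,d|u_d|\le C\bar\rho^{1/4}\int_b^\infty u^{-3/2}du.$$

For $j<d$ put $\nu_j=1/u_j$. Up to errors $O(\rho^{7/4}U)$, equations (9) give $d\nu_j/d\tau=\Pi_j$ and $d\log\nu_j/d\tau=\Pi_{j+1}$. Up to additive errors $O(\bar\rho^{1/4})$, we therefore have

$$\log\frac\rho{\rho(0)}=-\tau,\qquad\nu_2=\nu_2(0)+\tau,\qquad\nu_{j+1}=\nu_{j+1}(0)+\log\frac{\nu_j}{\nu_j(0)},\qquad\omega=\log\frac{\nu_{d-1}}{\nu_{d-1}(0)}.\tag{11}$$

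For $d=2$ there are no $\nu_j$, and $\omega=\tau$.

Thus $\frac34\le\nu_j\le C(1+\tau)$. Also, $d\tau/ds\le(2\bar\rho)^me^{-m\tau}$ gives

$$e^{m\tau}\le1+s,\qquad\rho\ge\tfrac14\bar\rho\,(1+s)^{-1/m}.\tag{12}$$

Together with (6), these estimates show that the first three conditions of (8) hold strictly when $\bar\rho$ and then $\bar r$ are small. So only the last condition can fail. While $|u_d|\le b$ we have $|P|\le C\bar\rho^{m+2}<\kappa$, so the orbit is incoming.

Property (A) now follows from (9). Property (B) follows from (6), (11) and (12): there is one logarithm from $t$ to $s$, one from $s$ to $\tau$, and $d-2$ from $\tau$ to $\omega$.

For (C), suppose that $|u_d|$ reaches $b$. If the orbit leaves the incoming phase then $T<\infty$. If it does not, (10) shows that $|u_d|$ reaches $\rho^{-1/2}$ within a bounded increase of $\omega$. At that moment, since $q\ge8d$,

$$P\ge c\rho^{m+2a_d+1/8-(q+1)/2}-C\rho^{m+2}\ge\rho^{m+2}.$$

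As $\gamma\le\rho^{m+2d+2}$, the escape criterion applies.

*Step 2: points that never escape.* Let $E_\pm\subset B$ consist of the points for which $u_d$ reaches $\pm b$ first. By (C), these sets are disjoint and relatively open, and they contain the faces $u_d=\pm b$ of $B$.

Fix all starting coordinates except $u_d$, and decrease $u_d$ from $b$. The first point $x^*$ outside $E_+$ is also outside $E_-$, so its orbit has $|u_d^*|<b$ forever. In fact

$$|u_d^*(\tau)|\le\tfrac b4e^{-\tau}.\tag{13}$$

Otherwise (A) would keep $|u_d^*|$ away from zero, because $q$ is odd, and $\omega\to\infty$ would drive it to $b$.

*Step 3: nearby points escape very slowly.* Let $x$ differ from $x^*$ by at most $\delta$ in the coordinate $u_d$, with $\delta$ small. All estimates below are uniform in $x^*$.

First compare the orbits at equal $t$, until $s_t^*$ reaches $\beta^{-1}\log(1/\delta)$. Since $\varphi<0$, (5) gives $\|Df\|\le1+C_0k\gamma$. Combining this with (4), and enlarging $C_0$,

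$$|x_t-x_t^*|/r_t^*\le C\delta e^{C_0ks_t^*}\le\delta^{1/2}.$$

The last inequality holds for large $k$, since $\beta=\kappa k^2/4$. At the end of this period both orbits have $\gamma\le\delta$. By (12), their coordinates $(\log\rho,u)$ have differed by at most $\delta^{1/3}$ throughout. By (6) and (12), the integral of all remaining forcing in these coordinates is also at most $\delta^{1/3}$. For $d=1$ the same statements hold for the single coordinate $y$.

From here on, compare the orbits after equal increases of their own times $\tau$. Apart from the forcing, they solve the same autonomous equation. For $d\ge2$, its right side consists of the main terms of (9) plus $\rho^2$ times a polynomial in $(\rho,u)$. Since $qb^{q-1}\le1$, and $b$ and $\bar\rho$ are small, it has a Lipschitz constant $\Lambda\ge1$ that depends only on $d$. This is also true for $d=1$.

Put $c_1=1/(24\Lambda)$. By Gronwall's inequality, the orbits remain within $\delta^{1/4}$ of each other while $\tau$ increases by $c_1\log(1/\delta)$. By (13), the orbit of $x$ then has $|u_d|\le2\delta^{c_1}$, and its remaining error in (A) is at most $\delta^{c_1}$. Before $|u_d|$ can reach $4\delta^{c_1}$, the time $\omega$ must increase by at least

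$$\delta^{c_1}(4\delta^{c_1})^{-q}\ge1/\delta,$$

provided that $c_1(q-1)\ge2$. This is our requirement on $q$. By (B), $C\log^{[d]}T(x)\ge1/\delta$.

*Step 4: volume.* On each coordinate line of step 2, the interval of length $\delta$ preceding $x^*$ lies in $E_+$. It fits inside $B$, because $E_+$ contains a neighbourhood of the face $u_d=b$. For $\delta=1/(2C\log^{[d]}n)$, its points satisfy $n<T<\infty$. Fubini's theorem gives the result. ∎

An orbit with $n<T<\infty$ stays in the unit ball for $n$ steps, and by lemma 4 its limit is within distance 1 of $z$. This proves theorem 1(b).

## 5 Convergence domains near a degenerate stationary point

A heavy tail does not by itself produce stripes, since $T$ might be constant on large sets. Homogeneity rules this out. For the gradient flow of $G$, enlarging the starting point by a factor $1+\delta$ advances the trajectory by about $(k-2)\delta t$ at time $t$. The next lemma shows that enough of this effect survives for $f$. Here $N$ is the constant of lemma 4.

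**Lemma 6.** *If $x\in\Omega$, $n$ is sufficiently large and $n\le T(x)\le n+2N$, then the gradient of $|f^n|$ at $x$ has norm at least $c\sqrt n$. The constants are uniform in $x$.*

*Proof.* In this proof $C$ is independent of $h$ and $N$, while $C'$ may depend on them. Let $r_{\min}$ be the radius at the end of the incoming phase, so that $r_t\ge r_{\min}/C$ for all $t\le T$. By (4), the sum of $\gamma_t$ over the times $t\le T$ at which $r_t$ lies in any one dyadic interval is at most $C$. Moreover, $T$ is comparable to $r_{\min}^{2-k}/h$. Since $r_n\ge4^{-N}$, the point $x_n$ is outgoing when $n$ is large.

Define

$$w_t=x_t+(k-2)\,t\,v(x_t).$$

Euler's identity for $\nabla G$, Taylor's formula and (3) give

$$Df(x)\,x=f(x)+(k-2)v(f(x))+O(\gamma^2r),\qquad Df(x)\,v(x)=v(f(x))+O(\gamma^3r).$$

Hence $w_{t+1}-Df(x_t)w_t=O(\gamma_t^2r_t+t\gamma_t^3r_t)$.

Let $g_t$ be the gradient of $|f^{n-t}|$ at $x_t$. Then $g_n=\theta_n$ and $g_t=Df(x_t)^Tg_{t+1}$, so

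$$g_n^Tw_n\le|g_0|+C\sum_{t<n}|g_{t+1}|\big(\gamma_t^2r_t+t\gamma_t^3r_t\big).\tag{14}$$

The left side is at least $n\gamma_nr_n$, because $\varphi(\theta_n)\ge\kappa$ and $\beta\ge1$.

By (4) and (5), there is a $C_1$ depending only on $\varphi$ such that

$$\|Df(x_t)^{-1}\|\le(r_t/r_{t+1})^{k+C_1}\quad\text{(incoming)},\qquad\|Df(x_t)\|\le(r_{t+1}/r_t)^{k+C_1}\quad\text{(outgoing)}.$$

The transit phase contributes a bounded factor. Thus $|g_{t+1}|\le C|g_0|r_t^{-k-C_1}$ at incoming times, and $|g_{t+1}|\le C(r_n/r_t)^{k+C_1}$ at later times. We take $k\ge2C_1+4$ and sum (14) over dyadic intervals of $r$.

After the incoming phase, the terms $t\gamma_t^3r_t$ contribute at most

$$Cn\sum_{r\text{ dyadic},\ r\le Cr_n}(r_n/r)^{k+C_1}h^2r^{2k-3}\le Cn\gamma_n^2r_n.$$

For small $h$, this is at most $\frac12n\gamma_nr_n$.

During the incoming phase, $t\gamma_t\le1$ by (6). So all the other terms of the sum contribute at most

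$$C'(1+|g_0|)\sum_{r\text{ dyadic},\ r\ge r_{\min}/C}r^{-k-C_1}r^{k-1}\le C'(1+|g_0|)\,r_{\min}^{-C_1-1}\le C'(1+|g_0|)\sqrt n.$$

Since $\gamma_nr_n$ is bounded below, (14) yields $n\le C'(1+|g_0|)\sqrt n$. ∎

We can now prove theorem 1(a). Let $x\in B$ have a large finite escape time, and let $E\subset\Omega$ be the open ball of radius $\epsilon$ about $x$. Suppose that $|T-T(x)|\le N$ throughout $E$, and put $n=T(x)-N$. On $E$, the function $|f^n|$ takes values in $[0,2]$, and by lemma 6 its gradient has norm at least $c\sqrt n$. Following this gradient from $x$ for a length $\epsilon/2$ gives $c\epsilon\sqrt n\le4$.

Consequently, if $C/\epsilon^2<T(x)<\infty$ for a suitable $C$, the ball $E$ contains two points whose escape times differ by more than $N$. One of these times may be infinite. By the sorting property, $E$ meets all $L$ domains. By lemma 5, such points $x$ have volume at least

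$$\frac c{\log^{[d]}(C/\epsilon^2)}\ge\frac{c'}{\log^{[D-1]}(1/\epsilon)}.$$

Each of these balls lies in $\mathcal H$ and meets the boundary of each of the $L$ domains. So these boundaries have box dimension $D$, which completes the proof of theorem 1.

We note two further consequences.

- *Stopping rules.* The EM bound shows that $\sum_t|x_{t+1}-x_t|^2$ is uniformly bounded for starting points in $B$. If $T>C/\mathrm{tol}^2$, some step before time $T$ is therefore shorter than $\mathrm{tol}$. The usual stopping rule thus halts far from the true limit on a volume of at least $c/\log^{[D-1]}(1/\mathrm{tol})$.
- *Gradient methods.* We may replace lemma 3 by polynomial approximation, followed by a correction of the Taylor coefficients at the origin. The bounds of theorem 1 then hold, for starting points in the unit ball, for unit-step gradient ascent on a polynomial whose Hessian on $Q'$ is as small as we like. Large steps are not needed.

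## 6 Convergence domains at saddle points and mode merges

We now prove theorem 2. Let $F_0=W(X)-|Y|^2$, where $W$ is smooth, $W'>0$ on $(0,20)$, and $W$ equals $-\frac12(X-20)^2$ plus a constant near 20. For $|X|\le2$, take $W=X^2/2$ in case (a) and $W=X^3/3$ in case (b). For small $h$, apply lemma 4 to $hF_0$ with $K=\{1\le X\le2,|Y|\le1\}$, and then lemma 3 with $\ell=3$.

In case (a), the origin is a nondegenerate saddle, so it persists for all nearby data and widths.

In case (b), write $F=\sigma^2\log p$. The heat equation $\partial_\sigma p=\sigma\Delta p$ gives

$$\partial_\sigma F=(2F+|\nabla F|^2)/\sigma+\sigma\Delta F.$$

At the origin we thus have $\partial_\sigma\partial_XF=2h\sigma$, as well as $\partial_X^3F=2h$ and $\nabla^2F=\operatorname{diag}(0,-2hI)$. The equations $\nabla F=0$ and $\lambda_{\max}(\nabla^2F)=0$ therefore have a nonsingular Jacobian in $(x,\sigma)$. By the implicit function theorem, every nearby data set has a nearby solution. At this width a mode and a saddle merge in a saddle-node bifurcation.

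In either case, call the stationary point $x^*$. Take orthonormal coordinates centred there, with the first axis along the top eigenvector of the symmetric matrix $Df(x^*)$. For $|x|\le\frac74$,

$$f(X,Y)=(\lambda X+aX^2,\ JY)+O(\eta|x|^2),\qquad\|J\|\le1-h,$$

where $\eta$ can be made as small as we like. In case (a), $\lambda\ge1+h/2$ and $a=0$. In case (b), $\lambda=1$ and $a=h$. For $0<X\le\frac32$, a step preserves the cone $|Y|\le X/4$ and increases $X$ by between $hX^2/4$ and $3h$. So every orbit that starts near $x^*$ in this cone visits $K$.

Let $\Gamma$ be a short arc, on the side $X>0$ of $x^*$, of the unstable curve in case (a) or of a centre curve in case (b). It lies in the cone, and its points take arbitrarily long to reach $K$ as they approach $x^*$. By the sorting property, $\Gamma$ contains a point $y_j$ of each of the $L$ open domains.

For (a) we use the inclination lemma [19]. It states that the forward images of an arc crossing the stable manifold transversally contain arcs that converge to the local unstable curve. Every such arc, however short, therefore meets all $L$ domains. The local stable manifold is the required hypersurface.

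For (b) we use the strong stable foliation of a saddle-node [13, 17]. Suppose that a smooth local diffeomorphism has a fixed point with a simple eigenvalue 1 and all other eigenvalues inside the unit circle. Then a neighbourhood of that point has a $C^1$ retraction $\xi$ onto a centre curve, which commutes with the map and whose fibres are contracted at a uniform exponential rate.

Identify the centre curve with an interval, with $x^*$ at 0. On it, $f$ is a map $\bar f$ with $\bar f(\xi)-\xi$ comparable to $\xi^2$. The fibre over $\bar f^{-t}(y_j)$ is mapped by $f^t$ exponentially close to $y_j$, so it lies in the $j$th domain for large $t$. The points $\bar f^{-t}(y_j)$ decrease to 0, with gaps $O(\xi^2)$ near $\xi$. Since $\xi$ is a submersion, every point near $x^*$ with $0<\xi<c\sqrt\epsilon$ is within $\epsilon$ of all $L$ domains. These points have volume at least $c'\sqrt\epsilon$. They lie in $\mathcal H$, because $f$ is a local diffeomorphism at its fixed point $x^*$. This completes the proof of theorem 2.

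The exponent $\frac12$ is the known box dimension of a single orbit at a one-dimensional saddle-node [10]. The sorting property transfers it to the cluster boundaries.

## 7 Conclusion

The fractal behaviour suspected in [4] does occur, even with equal weights and a single width. Infinitely many stripes occur on an open set of parameters, and box dimension at least $D-\frac12$ occurs at ordinary mode merges for an open set of data. For specially chosen data the box dimension is $D$, and the uncertain volume decays no faster than the reciprocal of a $(D-1)$-fold logarithm. Since (1) is an EM algorithm, monotone ascent of an analytic likelihood with finitely many stationary points implies no power-law bound on the sensitivity to initialisation, nor on the tail of the running time.

Our results concern box dimension, which governs the effect of finite precision; we make no claim about Hausdorff dimension. We have not estimated the number of data points needed, nor analysed the particular mixture plotted in [4]. It remains open whether $D-1$ logarithms is the worst case in dimension $D$.
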